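# Diffusion Models Learn Overlapping Subspaces from Θ(Khd) Samples: A Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) showed that global minimizers of a diffusion training loss recover a mixture of $K$ rank-$d$ Gaussians on mutually orthogonal subspaces. We study how many samples an efficient training algorithm needs when the subspaces are arbitrary. The answer depends on the *overlap number* $h\in[K]$, the largest number of subspaces having squared affinity at least $d/2$ with one of them. For equal weights, we recover every arrangement from $CKhd+\mathrm{poly}(K/\Delta)$ samples, where $C$ is absolute and $\Delta$ is the spectral-norm separation. The coefficient of $d$ has no logarithmic factor and does not depend on $\Delta$. The algorithm runs in time $\exp(\mathrm{poly}(K/\Delta))$ times a fixed polynomial in the input size. It tolerates noise whose norm does not decrease with the sample size, and it attains the error bound previously known for global minimizers in the orthogonal case. Conversely, for all $K$ and $h$, we give arrangements that polynomials of degree $o(d)$ cannot detect from $(1-\delta)Khd$ samples. The order $Khd$ is therefore optimal in the low-degree sense.

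## 1 Introduction

Diffusion models generate data by learning to remove Gaussian noise, and they often succeed with far fewer samples than worst-case theory requires. Wang et al. (2024) explained this for a *mixture of low-rank Gaussians* (MoLRG). With a low-rank denoiser, the training loss becomes a subspace clustering objective. Their Theorem 4 states that its global minimizers recover the subspaces once each component has $d$ samples.

That theorem assumes orthogonal subspaces, equal weights, $d\gtrsim\log N$, and noise of norm $O(\sqrt{d/N})$, where $N$ is the sample size. It also presumes access to a global minimizer. For orthogonal subspaces this is a mild requirement, since inner products reveal the clusters. Subspaces that share almost all their directions offer no such shortcut. We therefore ask:

*How many samples does efficient training require, and how does this number grow as the subspaces overlap?*

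### 1.1 Our Contributions

- **A training guarantee for every arrangement.** We remove orthogonality, equal weights, the condition $d\gtrsim\log N$, and the optimization oracle. For equal weights, the leading term of the sample size is $O(Khd)$ (Theorem 3). It ranges from $O(Kd)$ for orthogonal subspaces to $O(K^2d)$ in the worst case.
- **A matching low-degree lower bound.** Below $Khd$ samples, low-degree polynomials fail on instances that exhaustive search solves from about $Kd$ samples (Theorem 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The set $\mathcal O^{n\times d}$ consists of the matrices with orthonormal columns. We identify a subspace with its orthogonal projector $P$ and put $P^\perp=I-P$. The symbol $\lesssim$ hides absolute constants. Running times count real arithmetic operations and eigendecompositions.

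## 2 Problem Setup

### 2.1 Preliminaries on Diffusion Training

The forward process sends $x$ to $s_t(x+\sigma_t\xi)$, where $\xi\sim\mathcal N(0,I_n)$. Given samples $x_1,\dots,x_N$ and an integrable weight $\lambda_t>0$, a denoising autoencoder (DAE) $x_\theta$ is trained on

$$\ell(\theta)=\frac1N\sum_{i=1}^N\int_0^1\lambda_t\,\mathbb E_\xi\big\|x_\theta(s_t(x_i+\sigma_t\xi),t)-x_i\big\|^2dt .$$

### 2.2 Low-Dimensional Data Model

**Definition 1.** Let $K\ge2$ and $U_1,\dots,U_K\in\mathcal O^{n\times d}$. Noisy MoLRG samples have the form

$$x_i=y_i+e_i,\qquad y_i=U_{z_i}a_i,\qquad \mathbb P(z_i=k)=\pi_k,$$

where $a_i\sim\mathcal N(0,I_d)$ is independent of $z_i$. The triples $(z_i,a_i,e_i)$ are independent across $i$. The noise $e_i$ may be deterministic or may depend on $(z_i,a_i)$.

Put $P_k=U_kU_k^T$, $E=[e_1,\dots,e_N]$ and $N_k=|\{i:z_i=k\}|$. Fix

$$0<\alpha\le\min_k\pi_k,\qquad 0<\Delta\le\min_{k\ne l}\|P_k-P_l\|.$$

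The second condition involves only the largest principal angle. It allows two subspaces to intersect in dimension $d-1$.

**Definition 2.** Write $j\sim k$ if $\|U_j^TU_k\|_F^2\ge d/2$. The *overlap number* and *overlap mass* are

$$h=\max_k|\{j:j\sim k\}|,\qquad \omega=\max_k\sum_{j\sim k}\pi_j .$$

Always $\alpha\le\omega\le1$. For equal weights, $\omega=h/K$.

## 3 Main Results

### 3.1 A Low-Rank Parameterization without Orthogonality

Let $\theta=(\hat P_1,\dots,\hat P_K)$ consist of arbitrary rank-$d$ projectors. We use the hard-max DAE of Wang et al. (2024). It assigns a training sample $x$ to an index $k$ maximizing $\|\hat P_kx\|$ and applies the linear map $\hat P_k/(s_t(1+\sigma_t^2))$ to its noised version. Their equivalence with subspace clustering survives without orthogonality (Appendix B.1).

**Theorem 1.** *With $b_\lambda=\int_0^1\lambda_t\frac{1+2\sigma_t^2}{(1+\sigma_t^2)^2}dt$ and a number $\ell_0$ independent of $\theta$,*

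$$\ell(\theta)=\ell_0+\frac{b_\lambda}N\sum_{i=1}^N\min_k\|\hat P_k^\perp x_i\|^2. \tag{1}$$

### 3.2 A Warm-Up Study: Overlapping Hyperplanes

Let $1\le h\le K$, $d\ge\max(h,2)$ and $n>Kd$. Fix a $(d+1)$-dimensional subspace $B$, together with $K-h$ subspaces of dimension $d$ that are orthogonal to $B$ and to each other. The remaining $h$ subspaces are hyperplanes of $B$ whose normals form a uniformly random orthonormal frame. This arrangement has overlap number $h$ and separation $\Delta=1$.

Let $\mathbb P_1$ be the law of $N$ noiseless samples with equal weights. Define $\mathbb P_0$ in the same way, with each hyperplane component replaced by the standard Gaussian on $B$.

**Theorem 2.** *Let $\delta\in(0,1)$ and suppose that*

$$\frac N{Kh}+q\le(1-\delta)\big(\sqrt{d+1}-\sqrt h\big)^2 .$$

*Then every polynomial $f$ of degree at most $q$ in the samples satisfies $(\mathbb E_1f)^2\le\delta^{-h^2/2}\,\mathbb E_0f^2$.*

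**Remark 1.** The proof is in Appendix B.2. Fix $K,h,\delta$ and let $d\to\infty$. If $N\le(1-\delta)Khd$, no polynomial of degree $o(d)$ separates the two laws by an unbounded number of standard deviations.

Recovery would distinguish the two laws. If $\hat P$ has rank $d$ and is within $1/2$ of a planted hyperplane, take a unit $v\in B$ with $\hat Pv=0$. Samples in $B$ then have variance at most $1-3/(4h)$ along $v$, against $1$ under $\mathbb P_0$. This is visible in $o(d)$ held-out samples.

Exhaustive search, in contrast, succeeds once every $N_k\ge d+1$. Almost surely, $d+1$ samples in $B$ are linearly dependent exactly when they come from one hyperplane.

### 3.3 From Hyperplanes to Arbitrary Mixtures of Low-Rank Gaussians

Our main result shows that these instances are the hardest ones, up to an absolute constant.

**Theorem 3.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given the samples and $K,d,\alpha,\Delta$ and $\varepsilon\in(0,1)$, the algorithm runs in time*

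$$\exp\big((\alpha\Delta)^{-C}\big)\cdot\mathrm{poly}\big(n,N,\log(1/\varepsilon)\big).$$

*Suppose that*

$$N\ge\frac{C\omega d}{\alpha^2}+(\alpha\Delta)^{-2C},\qquad \max_i\|e_i\|\le(\alpha\Delta)^C .$$

*Then, with probability at least $1-\exp(-(\alpha\Delta)^CN)$, its output $\hat\theta$ satisfies, after relabeling,*

$$\|\hat P_k-P_k\|_F\le\frac{C\|E\|_F}{\sqrt{N_k}}+\varepsilon\quad\text{for all }k, \tag{2}$$

$$\ell(\hat\theta)-\min_\theta\ell(\theta)\le Cb_\lambda\Big(\frac{K\|E\|_F^2}N+\varepsilon^2\Big). \tag{3}$$

*For equal weights and $\alpha=1/K$, the sample condition is $N\ge CKhd+(K/\Delta)^{2C}$.*

**Remark 2.** The proof is in Appendix C.

- *Comparison with the orthogonal case.* Wang et al. (2024, Theorem 4) bound the error of a global minimizer by $O(\|E\|_F/(\sqrt{N_k}-\sqrt{d-1}))$. Bound (2) achieves this algorithmically for every arrangement. In their setting, our sample size exceeds their threshold $N_k\ge d$ by an absolute factor and an additive $\mathrm{poly}(K)$.
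- *Global optimization and generation.* Without noise, the algorithm converges geometrically to a global minimizer of $\ell$. For equal weights, the soft-max DAE of Wang et al. at $\hat\theta$ is the exact posterior mean of $K^{-1}\sum_k\mathcal N(0,\hat P_k)$. Coupling $\hat P_k\xi$ with $P_k\xi$ bounds the 2-Wasserstein error of this law by the largest error in (2).
- *Proof idea.* Distinguishing one component from the others requires second moments accurate to $c\alpha$. One such estimate already costs order $\omega d/\alpha^2$ samples, so we can afford only a constant number of them. The many finer estimates we need are confined to a low-rank subspace, where they are cheap, or are invariant under rescaling and share one batch.

## 4 Conclusion & Discussion

For fixed $K$ and $\Delta$ and large $d$, order $Khd$ samples suffice for efficient training, and low-degree polynomials need that many. Several limitations remain. The running time is exponential in a polynomial of $K/\Delta$, and our exponents are far from practical. The algorithm is not gradient descent, and the noise must be independent across samples. Finally, Theorem 2 is evidence of hardness rather than a lower bound for all efficient algorithms. Jia and Vijayaraghavan (2026) give a different subspace problem on which the low-degree prediction fails.

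## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.
- A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.
- I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
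- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.
- H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
- A. Kumar, Y. Sabharwal and S. Sen. A simple linear time $(1+\epsilon)$-approximation algorithm for $k$-means clustering in any dimensions. *FOCS*, 2004.
- *Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.
- Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.
- Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. *NeurIPS*, 2019.
- M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.
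- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- P. Wang, H. Liu, A. M.-C. So and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.
- P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma and Q. Qu. Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426, 2024.
- J. Wu and C. Cai. Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. *ICML*, 2026.

# Supplementary Material

Appendix A discusses earlier work. Appendix B proves Theorems 1 and 2, Appendix C proves Theorem 3, and Appendix D contains two concentration lemmas. We use the standard Gaussian, Bernstein and Hanson–Wright inequalities as given by Vershynin (2018).

## A Related Works and Discussions

**Diffusion models on unions of subspaces.** The closest work is Wang et al. (2024), whose revised version retains orthogonality. Wu and Cai (2026) obtain near-minimax Wasserstein rates for general noiseless distributions on a union of subspaces. Their exact subspace recovery step uses order $K^2d\log N$ samples and searches over subsets of more than $d$ points.

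**Efficient subspace recovery.** The guarantees of Soltanolkotabi and Candès (2012), Heckel and Bölcskei (2015), and Wang et al. (2022) require small affinity. For example, the last of these assumes $\|U_j^TU_k\|_F\le\sqrt d/2$, which forces $h=1$. The opposite extreme, codimension one, is studied as mixtures of hyperplanes or regressions (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020; arXiv:2612.50967). Several of those algorithms are much faster than ours in $K$. Theorem 3 covers all codimensions and gives the order of the coefficient of $d$.

**Borrowed techniques.** Theorem 2 adapts the spiked Wishart calculations of Bandeira et al. (2020, 2021). Guessing the labels of a few points follows Kumar et al. (2004). Lemma 3 combines the greedy decomposition of Frieze and Kannan (1999) with cut-norm concentration, as in Guédon and Vershynin (2016). The halving step in C.6 is a form of the moment descent of Li and Liang (2018). Lemma 4 is a PCA analogue of iterative trimmed least squares (Shen and Sanghavi, 2019).

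## B Proofs in Sections 3.1 and 3.2

### B.1 Proof of Theorem 1

If $x$ is assigned to $\hat P$, its expected squared error at time $t$ is

$$\|\hat P^\perp x\|^2+\frac{\sigma_t^4\|\hat Px\|^2+\sigma_t^2d}{(1+\sigma_t^2)^2}.$$

Substitute $\|\hat Px\|^2=\|x\|^2-\|\hat P^\perp x\|^2$, integrate over $t$, and average over the samples. ∎

### B.2 Proof of Theorem 2

Identify $B$ with $\mathbb R^{d+1}$, and let $H_a$ be the orthonormal Hermite polynomials. For $y\sim\mathcal N(0,I-uu^T)$ we have $\mathbb Ee^{\langle t,y\rangle-\|t\|^2/2}=e^{-\langle t,u\rangle^2/2}$. Comparing coefficients shows that the Hermite moments of odd degree vanish and that

$$\sum_{|a|=2j}\mathbb E_uH_a\,\mathbb E_{u'}H_a=\binom{2j}j4^{-j}\langle u,u'\rangle^{2j}.$$

For independent frames $(u_k)$ and $(u_l')$, define

$$\psi(z)=h^{-2}\sum_{k,l}\big(1-z\langle u_k,u_l'\rangle^2\big)^{-1/2},\qquad S=\sum_{k,l}\langle u_k,u'_l\rangle^2 .$$

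Let $[\cdot]_{\le q/2}$ denote the sum of the coefficients of $z^t$ over $t\le q/2$.

Condition on which samples lie in $B$ and on all the other samples. This information has the same law under $\mathbb P_0$ and $\mathbb P_1$. If $b$ samples lie in $B$, their squared Hermite moments of degree at most $q$ sum to $\mathbb E[\psi^b]_{\le q/2}$. Apply Cauchy–Schwarz to the Hermite expansion of $f$, and again over the conditioning. Since $b\sim\mathrm{Bin}(N,h/K)$,

$$(\mathbb E_1f)^2\le\mathbb E_0f^2\cdot\mathbb E\Big[\big(1+\tfrac hK(\psi-1)\big)^N\Big]_{\le q/2}.$$

For $j\ge1$ we have $\binom{2j}j4^{-j}\le1/2$ and $\sum_{k,l}\langle u_k,u_l'\rangle^{2j}\le S^j$. The series in brackets is therefore dominated coefficientwise by $\exp(\lambda zS/(1-zS))$, where $\lambda=N/(2Kh)$. For $t\ge1$, its coefficient of $z^t$ is

$$S^t\sum_{j=1}^t\frac{\lambda^j}{j!}\binom{t-1}{j-1}\le\frac{S^t}{t!}\sum_{j=0}^t\binom tj\lambda^jt^{t-j}=\frac{S^t(\lambda+t)^t}{t!}.$$

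Hence the last expectation is at most $\mathbb Ee^{(\lambda+q/2)S}$.

Write a standard $(d+1)\times h$ Gaussian matrix in polar form as $U'R$. The frame $U'$ is uniform and independent of $R$. By rotation invariance $\mathbb ER=\rho I$, where $\rho\ge\mathbb E\sigma_{\min}(R)\ge\sqrt{d+1}-\sqrt h$. Jensen's inequality over $R$ gives

$$\mathbb Ee^{(\lambda+q/2)S}\le\mathbb Ee^{(\lambda+q/2)\chi^2_{h^2}/\rho^2}=\Big(1-\frac{2\lambda+q}{\rho^2}\Big)^{-h^2/2}\le\delta^{-h^2/2}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Parameters, Batches and Gates

Fix a sufficiently small absolute constant $c_0$. The constants hidden in $\lesssim$ do not depend on it. Set

$$\zeta=c_0\alpha,\quad\tau=c_0\alpha\Delta,\quad\eta=\tau^{200},\quad m=\lceil\tau^{-700}\rceil,\quad\nu=\tau^{700}.$$

Then $K\le1/\alpha\le c_0/\tau$. Since $\alpha\Delta\le1/2$, a large $C$ ensures that $\|e_i\|\le\nu$ and that $N$ exceeds any fixed power of $1/\tau$.

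The algorithm does not use $\omega$. In the analysis, replace $\omega$ by $1$ if $d\le c_0\zeta^2N$. In either case, $\bar d=\lfloor c_0\zeta^2N/\omega\rfloor$ satisfies

$$\max(d,\tau^3N)\le\bar d\le c_0^3\alpha N .$$

Split the data into seven *large* batches of size $\lfloor N/14\rfloor$ and $4K$ *small* batches of size $\lfloor N/(8K)\rfloor$. We run C.2–C.6 separately for each target component $k$. Within a run, every step uses fresh batches, and we condition on the earlier ones.

To *guess* means to enumerate all possibilities. We analyze the branch on which every guess is correct. Branches that violate the stated bounds on dimensions or iteration counts are discarded. An event is *typical* if it fails with probability at most $\exp(-\tau^{O(1)}N)$. We use $\tau^{-O(1)}$ typical events and assume that all of them hold.

For a batch of size $M$, let $X$ and $Y$ be the noisy and clean data matrices, and let $M_j$ count the samples from component $j$. The following facts are typical, by standard concentration and Lemma 5.

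- **(F1)** $|M_j/M-\pi_j|\le\tau^{100}$, $\|X\|+\|Y\|\lesssim\sqrt M$ and $\|X-Y\|\le\nu\sqrt M$.
- **(F2)** On a large batch, the $d\times M_j$ coefficient matrix of component $j$ has singular values in $[0.9,1.1]\sqrt{M_j}$.
- **(F3)** For a fixed projector $R$ and a fixed $\delta\in[\eta,1]$, every set $J$ of at most $\delta M$ columns satisfies $\|RY_J\|^2\lesssim\min(\operatorname{rank}R,d)+\sqrt\delta M$.

A function $g:\mathbb R^n\to\{0,1\}$ is a *$\delta$-gate for $G\subseteq[K]$* if, for every $j$,

$$\mathbb P_{y\sim\mathcal N(0,P_j)}\big(g(y+e)\ne\mathbf 1\{j\in G\}\text{ for some }\|e\|\le\nu\big)\le\delta .$$

For $\delta\ge\eta$, such a gate typically errs on at most $2\delta M$ samples of a fresh batch. Multiplying gates intersects their sets and adds their errors.

**Lemma 1.** *Let $A$ be symmetric, with $\|A\|_F=1$ and rank at most $2m$. For some integer $b$ with $|b|\le\tau^{-O(1)}$, the function $\mathbf 1\{x^TAx>b\}$ is an $(\eta/K)$-gate for a set that contains $k$ and excludes every $j$ with $\langle A,P_k-P_j\rangle\ge T:=\tau^{-102}$.*

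*Proof.* Put $t_j=\langle A,P_j\rangle$, so that $|t_j|\le\sqrt{2m}$. The interval $(t_k-T,t_k)$ has an open subinterval of length $T/K$ containing no $t_j$. Let $b$ be the integer nearest its midpoint. Then $b$ is at distance at least $T/(4K)$ from every $t_j$.

Under component $j$,

$$\sup_{\|e\|\le\nu}|(y+e)^TA(y+e)-t_j|\le|y^TAy-t_j|+2\|Ay\|+1 ,$$

and the right side has $L^2$ norm at most $\sqrt2+3<5$. The gate error is thus at most $400K^2/T^2\le\eta/K$. ∎

We multiply at most $K$ of these gates, so the product is always an $\eta$-gate.

### C.2 Removing Distant Components

Put $r=\tau^{200}N$, and divide the first large batch into blocks of length $\lceil4m/\alpha\rceil$. Call a block *good* if, for every $k$, it contains $m$ samples from component $k$, and the first $m$ of them, indexed by $I_k$, satisfy

$$\|Y_{I_k}\|\le3\sqrt N,\qquad\|P_j^\perp Y_{I_k}\|_F^2\ge mr/2\ \text{ whenever }\ r_{jk}:=\|P_j^\perp U_k\|_F^2>r .$$

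The squared norm in the second condition has mean $mr_{jk}$ and variance at most $2mr_{jk}$. By the Chernoff, Chebyshev and Gaussian norm bounds, each block is good with probability at least $1/2$. So a good block typically exists. Guess one, shared by all targets, and guess $I_k$.

The matrix $A=X_{I_k}X_{I_k}^T$ has $\|A\|_F\le16\sqrt mN$. If $r_{jk}>r$, then

$$\langle A,P_k-P_j\rangle=\|P_j^\perp X_{I_k}\|_F^2-\|P_k^\perp X_{I_k}\|_F^2\ge mr/4-2m\nu^2\ge T\|A\|_F .$$

Lemma 1 gives a gate for a set $G_0\ni k$ all of whose members satisfy $r_{jk}\le r$.

For $G\subseteq[K]$, write $\pi_G=\sum_{j\in G}\pi_j$ and $\Sigma_G=\sum_{j\in G}\pi_jP_j$. We have $\pi_{G_0}\le\omega$. Indeed, either $\omega=1$, or $r\le d/2$ and every member of $G_0$ satisfies $j\sim k$.

### C.3 A Low-Rank Subspace for the Remaining Differences

Call $G$ *$(s,\sigma)$-close* if, for each $j\in G$, the matrix $P_k^\perp U_j$ has at most $s$ singular values above $\sigma$. The matrix $P_j^\perp U_k$ has the same singular values. Adding to $P_k$, or removing from it, the corresponding singular directions gives subspaces $T^-\subseteq P_k\subseteq T^+$ with

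$$\dim T^-\ge d-Ks,\quad\dim T^+\le d+Ks,\quad\|P_j^\perp T^-\|\le\sigma,\quad\|(T^+)^\perp P_j\|\le\sigma\quad(j\in G). \tag{4}$$

Every subset of $G_0$ is $(\tau^{158}N,\tau^{21})$-close.

Given a gate $g$ and a batch, define $\hat S=M^{-1}\sum_ig(x_i)x_ix_i^T$ and $p=M^{-1}\sum_ig(x_i)$.

**Lemma 2.** *Let $g$ be an $\eta$-gate for $G$, where $k\in G\subseteq G_0$. On a fresh large batch, typically*

$$\|\hat S-\Sigma_G\|+|p-\pi_G|\le\zeta, \tag{5}$$

$$\|P_ju\|^2\lesssim(u^T\hat Su+\nu^2)/\alpha\quad\text{for all }j\in G\text{ and all unit }u. \tag{6}$$

*Proof.* Removing the noise changes $\hat S$ by $O(\nu)$. By (F3), correcting the gate errors changes it by $O(d/M+\sqrt\eta)=O(c_0\zeta)$. Take $T^+$ from (4) with $(s,\sigma)=(\tau^{158}N,\tau^{21})$, so that $\dim T^+\le2\bar d$. By (F2), compressing the corrected matrix and $\Sigma_G$ to $T^+$ changes each by $O(\tau^{21})$. Lemma 6 with a negative threshold bounds the remaining deviation by $O(\sqrt{c_0}\zeta)$. Since $|p-\pi_G|\le\tau^{99}$, this proves (5).

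By (F2) and (F3), the accepted samples of component $j$ satisfy $\sum_i\langle u,y_i\rangle^2\ge M_j\|P_ju\|^2/2$. Now (6) follows from $\langle u,y_i\rangle^2\le2\langle u,x_i\rangle^2+2\nu^2$. ∎

Apply the lemma to $G_0$ on the second large batch. Let $V$ be the spectral subspace of $\hat S$ for $[p-2\zeta,\infty)$, let $Q$ be the one for $(\tau^{40},p-2\zeta)$, and put $L=V\oplus Q$. By (5), $\sum_{j\in G_0}\pi_jVP_j^\perp V\preceq3\zeta V$. Together with (6), this gives

$$\|P_j^\perp V\|^2\le3c_0,\qquad\|P_jL^\perp\|\le\tau^{19}\qquad(j\in G_0). \tag{7}$$

In particular, $\dim V\le d$.

Use (4) with $(s,\sigma)=(\tau^{158}N,\tau^{21})$. On $T^-$, the quadratic form of $\hat S$ is at least $p-\zeta-\sigma^2$, so $\dim V\ge d-Ks$. On unit vectors orthogonal to $T^+$ and to all wrongly accepted samples, it is $O(\sigma^2+\nu^2)<\tau^{40}$. Hence $\dim L\le d+Ks+2\eta M$, and

$$\dim Q\le\tau^{150}N,\qquad\dim L\le2\bar d. \tag{8}$$

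### C.4 Splitting with Small Batches

The next lemma turns any $m$ directions on which two components differ into a gate that separates them.

**Lemma 3.** *Let $W\in\mathcal O^{n\times m}$ satisfy $\|(P_k-P_l)W\|_F^2\ge\tau^{40}m$. From $W$ and two fresh small batches one can compute a list of $\exp(\tau^{-O(1)})$ matrices. Typically, the list contains a symmetric $A$ of rank at most $2m$ with $\|A\|_F=1$ and $\langle A,P_k-P_l\rangle\ge T$.*

*Proof.* Primes refer to the second batch. Put $\mu_j=P_jW$, and for $u\in[-1,1]^M$ put

$$\Phi(u)=\frac1M\sum_iu_ix_ix_i^TW,\qquad\bar\Phi(u)=\frac1M\sum_iu_i\mu_{z_i}.$$

By (F1), $\|\Phi(u)\|_F\lesssim\sqrt m$, and removing the noise changes $\Phi(u)$ by $O(\nu\sqrt m)$ in Frobenius norm.

*Concentration.* For fixed $Z$, the Hanson–Wright inequality shows that $\langle y_iy_i^TW-\mu_{z_i},Z\rangle$ has subexponential norm $O(\|Z\|_F)$. The average of its absolute values is therefore $O(\|Z\|_F)$, except with probability $e^{-3M}$.

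On the first batch, apply this to the $2^M$ noiseless matrices $\Phi'(w)$ with $w\in\{\pm1\}^M$. On the second batch, apply it to each $\mu_j$. By convexity and $\nu m\le\sqrt m$, for all $u,w\in[-1,1]^M$ and all $j$,

$$|\langle\Phi(u)-\bar\Phi(u),\Phi'(w)\rangle|+|\langle\mu_j,\Phi'(w)-\bar\Phi'(w)\rangle|\lesssim\sqrt m. \tag{9}$$

Define $M\times M$ matrices

$$H_{ij}=\frac{\langle x_i,x_j'\rangle\langle W^Tx_i,W^Tx_j'\rangle}m,\qquad\bar H_{ij}=\frac{\langle\mu_{z_i},\mu_{z'_j}\rangle}m\in[-1,1],$$

and let $\|H\|_\square=M^{-2}\max_{u,w\in[-1,1]^M}u^THw$. With $\beta=\tau^{43}$, (9) gives $\|H-\bar H\|_\square\le\beta/10$.

*Decomposition.* Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any real matrix, finds sign vectors attaining an absolute constant fraction of its $\square$-norm. Start from $H_0=0$ and apply this algorithm to $H-H_t$. If it returns $u_t,w_t$ with $u_t^T(H-H_t)w_t\ge\beta M^2$, set $H_{t+1}=H_t+\beta u_tw_t^T$. Otherwise stop.

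The potential $\|\bar H-H_t\|_F^2/M^2$ starts at no more than $1$ and drops by at least $2\beta(0.9\beta)-\beta^2$ at each update. So there are at most $2/\beta^2$ updates, and the final matrix $H_*$ satisfies $\|\bar H-H_*\|_\square\lesssim\beta$.

*Rounding.* Since $M_j\ge\alpha M/2$, there are $u^*,w^*\in[-1,1]^M$ with $\bar\Phi(u^*)=\bar\Phi'(w^*)=\alpha(\mu_k-\mu_l)/2$. They satisfy

$$u^{*T}\bar Hw^*/M^2\ge\alpha^2\tau^{40}/4\ge\tau^{42}.$$

Guess numbers $c_t$ within $\beta^2$ of $\langle u^*,u_t\rangle/M$, and put $w=\operatorname{sign}(\sum_tc_tw_t)$. This $w$ maximizes $u^{*T}H_*w/M^2$ up to an error of $4\beta$. Therefore

$$u^{*T}\bar Hw/M^2\ge\tau^{42}-O(\beta)\ge\tau^{42}/2 .$$

It follows that $\langle\mu_k-\mu_l,\bar\Phi'(w)\rangle\ge\tau^{42}m$. By (9), $\langle\mu_k-\mu_l,\Phi'(w)\rangle\ge\tau^{42}m/2$. Let $A$ be the normalized symmetric part of $\Phi'(w)W^T$. Then $\langle A,P_k-P_l\rangle\gtrsim\tau^{42}\sqrt m\ge\tau^{-308}$, which suffices. ∎

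To find $W$, we use $P_j^2=P_j$. With $\bar P=\Sigma_G/\pi_G$,

$$D_G:=\Sigma_G-\frac{\Sigma_G^2}{\pi_G}=\sum_{j\in G}\pi_j(P_j-\bar P)^2\preceq\sum_{j\in G}\pi_j(P_j-P_k)^2. \tag{10}$$

A small batch cannot estimate $D_G$ accurately, but two small batches can estimate $QD_GQ$. Given an $\eta$-gate for $G$, let $\tilde D$ be the symmetric part of $Q(\hat S-\hat S\hat S'/p)Q$. We claim that typically

$$\|\tilde D-QD_GQ\|\le\tau^{40}. \tag{11}$$

Let $S=M^{-1}\sum_{z_i\in G}y_iy_i^T$, and define $S'$ likewise. By (F1), (F3) and (8), both $\|(\hat S-S)Q\|$ and $\|(\hat S'-S')Q\|$ are $O(\tau^{50})$. For fixed contractions $A_1,A_2$ of rank at most $\tau^{150}N$, Bernstein's inequality and nets give

$$\|A_1(S-\Sigma_G)A_2\|\lesssim\sqrt{\tau^{150}N/M}\lesssim\tau^{74}.$$

Apply this to $Q(S-\Sigma_G)Q$ and to the two terms of

$$Q(SS'-\Sigma_G^2)Q=QS(S'-\Sigma_G)Q+Q(S-\Sigma_G)\Sigma_GQ,$$

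conditioning on $S$ for the first term. Since $p\ge\alpha/2$ and $|p-\pi_G|\le\tau^{99}$, the total error is $O(\tau^{49})$. This proves (11).

Now start with $G=G_0$ and repeat the following step. If $\tilde D$ has at least $m$ eigenvalues above $2\tau^{40}$, let $W$ consist of $m$ corresponding eigenvectors. By (10) and (11), some $l\in G$ satisfies the hypothesis of Lemma 3. Lemmas 3 and 1 then give a gate that keeps $k$ and removes $l$, and we multiply it into the current gate. The loop makes at most $K-1$ splits and uses at most $4K$ small batches.

**Claim.** *When the loop stops, $G$ is $(m,\tau^{16})$-close.*

Let $W_0$ be the spectral subspace of $\tilde D$ above $2\tau^{40}$, so that $\dim W_0<m$. Fix $j\in G$ and put $F=P_j-P_k$. By (10) and (11), $\|F(Q-W_0)\|\le2\sqrt{3\tau^{40}/\alpha}\le\tau^{19}$. Together with (7), the projector $R=(V\oplus W_0)^\perp$ satisfies $\|FR\|\le3\tau^{19}$.

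Suppose that $P_k^\perp U_j$ has $m$ singular values above $\tau^{16}$. Choose a unit $u\perp W_0$ in the span of the corresponding left singular vectors. On $P_k^\perp$ we have $F^2=P_k^\perp P_jP_k^\perp$, so $u=Fz$ for some $z$ with $\|z\|\le\tau^{-16}$. Hence $\|Ru\|\le3\tau^3$. Also $\|Vu\|^2\le3c_0$, by (7) and $P_ku=0$. These bounds contradict $\|u\|=1$, which proves the claim.

### C.5 Reduction to a Bounded Number of Directions

Let $g$ and $G$ be the final gate and set. Compute $\hat S$ and $p$ on the third large batch. Let $V_1$ and $W_1$ be the spectral subspaces of $L\hat SL$ for $[p-2\zeta,\infty)$ and $(\tau^{30},p-2\zeta)$. Lemma 2 and (7) give

$$\sum_{j\in G}\pi_jV_1P_j^\perp V_1\preceq3\zeta V_1,\qquad\|P_j(V_1\oplus W_1)^\perp\|\le\tau^{14}\quad(j\in G). \tag{12}$$

Use (4) with $(s,\sigma)=(m,\tau^{16})$. On $T^-$, the quadratic form of $L\hat SL$ is at least $p-\zeta-2\tau^{19}-\tau^{32}$. Thus $\dim V_1\ge d-Km$.

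The subspace $Z=L\cap(T^+)^\perp$ has codimension at most $d+Km$ in $L$. It is orthogonal to $P_k$, so by (7) it meets $V$ trivially, and $\dim Z\le\dim Q$. Apply (F2) to the samples from $G$, and (F3) with $R=Z$ to the wrongly accepted samples. This yields

$$\|Z\hat SZ\|\lesssim\tau^{32}+\tau^{150}+\sqrt\eta+\nu^2,$$

so $\|Z\hat SZ\|\le\tau^{30}$. Therefore $\dim(V_1\oplus W_1)\le d+Km$, and $\dim W_1\le2Km$.

### C.6 Finding Normal Vectors at Every Scale

Guess $|G|$. For each $l\in G\setminus\{k\}$ we construct a vector $v_l$ with

$$\|v_l\|\le3,\qquad\|P_kv_l\|\le\tau^{12},\qquad\|P_lv_l\|\ge\Delta/2. \tag{13}$$

Since the ranks are equal, $\|P_lP_k^\perp\|=\|P_l-P_k\|$. So there is a unit $u$ with $P_ku=0$ and $\|P_lu\|\ge\Delta$. Guess $v_0\in W_1$ within $\tau^{14}$ of $W_1u$, and put $u^*=v_0+V_1u$. By (12),

$$\|P_ku^*\|\le2\tau^{14},\qquad\|P_lu^*\|\ge\Delta-2\tau^{14}.$$

We maintain $v\in v_0+V_1$ with $\|v-u^*\|\le b$, starting from $v=v_0$ and $b=1$. It suffices to halve $b$ while $b\ge\tau^{13}$, because (13) holds once $b<\tau^{13}$.

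If $\|v-u^*\|\le b/2$, the correct guess is to leave $v$ unchanged. Otherwise, (12) gives

$$\|P_kv-(v-u^*)\|\le\sqrt{3c_0}\,b+2\tau^{14}\le b/100, \tag{14}$$

so $0.49b\le\|P_kv\|\le1.01b$. On the fourth large batch, form

$$\hat\Gamma=\frac1M\sum_ig(x_i)\,\mathbf 1\{|\langle v,x_i\rangle|>b\}\,V_1x_ix_i^TV_1 .$$

This matrix is within $\zeta$ of

$$\Gamma=\mathbb E\big[\mathbf 1\{z\in G\}\mathbf 1\{|\langle v,y\rangle|>b\}V_1yy^TV_1\big],$$

simultaneously for all $v\in L$ with $\|v\|\le3$ and all $b\ge\tau^{13}$. To see this, first correct the gate and replace $x_ix_i^T$ by $y_iy_i^T$. As in Lemma 2, this costs $O(c_0\zeta)$. The noisy indicator lies between the clean indicators with thresholds $b\pm3\nu$, and Lemma 6 on $L$ applies to both. Every centered Gaussian gives the band between these thresholds probability $O(\nu/b)$. By Cauchy–Schwarz, the two expectations differ by $O(\sqrt{\nu/b})$. Because the bound is uniform, one batch serves all scales.

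Put $w_j=P_jv/\|P_jv\|$ and $t_j=b/\|P_jv\|$, and let $\varphi$ be the standard normal density. Under component $j$,

$$\mathbb E\big[\mathbf 1\{|\langle v,y\rangle|>b\}yy^T\big]=f_jP_j+2t_j\varphi(t_j)w_jw_j^T,\qquad f_j\in[0,1],$$

where both terms are zero if $P_jv=0$. Moreover $2t_k\varphi(t_k)\ge1/10$. By (12), we can therefore write

$$\hat\Gamma=cV_1+R_1+Z_1,\qquad\|Z_1\|\le4\zeta,\quad\operatorname{rank}R_1\le K,\quad R_1\succeq\tfrac\alpha{10}V_1w_kw_k^TV_1,$$

for a scalar $c$.

Let $\Pi$ be the span of the top $K$ eigenvectors of $\hat\Gamma$ in $V_1$, or all of $V_1$ if $\dim V_1\le K$. By Weyl's inequality, every unit $w\in V_1$ orthogonal to $\Pi$ satisfies $w^TR_1w\le8\zeta$. Hence $\langle w,w_k\rangle^2\le80c_0$. With (14), this shows that $v-u^*$ is within $b/4$ of $\Pi$. Guess a point within $b/4$ of $\Pi(v-u^*)$ from a net of the radius-$b$ ball of $\Pi$, and subtract it from $v$. The new error is at most $b/2$, as required.

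Given (13), the function

$$g(x)\prod_{l\in G\setminus\{k\}}\mathbf 1\{|\langle v_l,x\rangle|\le\tau^6\} \tag{15}$$

is a $\tau^4$-gate for $\{k\}$. Indeed, component $k$ violates one of the inequalities with probability at most $4K\tau^{12}$. A component $l\in G\setminus\{k\}$ satisfies its own inequality with probability at most $4\tau^6/\Delta$. The other components are rejected by $g$.

### C.7 Refinement and Selection

**Lemma 4.** *Given a $\tau^4$-gate for $\{k\}$ and a fresh large batch, $O(\log(2d/\varepsilon))$ PCA steps typically produce $\hat P$ with $\|\hat P-P_k\|_F\le\varepsilon+O(\|E\|_F/\sqrt{M_k})$.*

*Proof.* Put $s=\lceil2\tau^4M\rceil$ and start from any rank-$d$ projector. Given $\hat P$, discard the $s$ accepted samples with the largest residuals $\|\hat P^\perp x_i\|$, and call the remaining set $J$. Let $\hat P^+$ project onto the top $d$ eigenvectors of $X_JX_J^T$.

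Write $J=I\cup O$, where $I$ holds the samples from component $k$. Then $|O|\le s$, and $I$ misses at most $2s$ samples of that component. By (F1)–(F3), uniformly over the iterations,

$$\sigma_d(X_J)\ge\tfrac12\sqrt{M_k},\qquad\|X_I\|\le2\sqrt{M_k},\qquad\|X_O\|\lesssim\sqrt{c_0M_k}.$$

Put $\delta=\|\hat P-P_k\|_F$. At least $|J|$ accepted samples come from component $k$. The trimming rule therefore gives $\|\hat P^\perp X_J\|_F\le\delta\sqrt{M_k}+\|E\|_F$, and so

$$\|P_k^\perp X_O\|_F\le\|\hat P^\perp X_J\|_F+\delta\|X_O\|\le2\delta\sqrt{M_k}+\|E\|_F .$$

The eigenvector equation and $\|P_k^\perp X_I\|_F\le\|E\|_F$ now give

$$\|\hat P^+-P_k\|_F=\sqrt2\|P_k^\perp\hat P^+\|_F\le\frac{4\sqrt2}{M_k}\|P_k^\perp X_JX_J^T\|_F\lesssim\sqrt{c_0}\,\delta+\frac{\|E\|_F}{\sqrt{M_k}} .$$

For small $c_0$, the coefficient of $\delta$ is at most $1/2$. The initial error is at most $\sqrt{2d}$. ∎

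Run this procedure with accuracy $\nu$ on the fifth large batch, for every branch. Form all $K$-tuples of outputs that use the same block in C.2. Apart from that block, a branch makes $\tau^{-O(1)}$ guesses with $\exp(\tau^{-O(1)})$ options each. So there are at most $N\exp(\tau^{-O(1)})$ candidates and tuples, which gives the stated running time. One tuple has all its errors $O(\nu/\sqrt\alpha)$.

Select the tuple with the least training loss on the sixth large batch. By (1) and (F2), its total squared residual there is $O(M\nu^2/\alpha)$. We show that this forces it to be accurate.

For nonnegative weights $\lambda_i$ summing to one and independent standard normals $\xi_i$, Chernoff's bound gives $\mathbb P(\sum_i\lambda_i\xi_i^2\le t)\le\sqrt{et}$. Thus, for a fixed candidate $\hat P$ and a sample $y$ from component $k$,

$$\mathbb P\Big(\|\hat P^\perp y\|<\frac{\|\hat P-P_k\|_F}{15K}\Big)\le\frac1{6K}.$$

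By Hoeffding's inequality, the corresponding sample fraction exceeds $1/(2K)$ with probability at most $\exp(-2M_k/(9K^2))$. Since $N$ exceeds a large power of $1/\tau$, typically this happens for no candidate and no $k$. Every tuple then has, for each $k$, total squared residual at least

$$\frac{M_k}2\Big(\frac{\min_j\|\hat P_j-P_k\|_F}{15K}-\nu\Big)_+^2 .$$

So each $P_k$ is within $O(K\nu/\alpha)\le\tau^{12}$ of a member of the selected tuple. These members are distinct because $\Delta>2\tau^{12}$. Relabel them accordingly.

Finally, for $l\ne k$, take a unit $v_l\in\hat P_k^\perp$ maximizing $\|\hat P_lv_l\|$. Then $\|P_kv_l\|\le\tau^{12}$ and $\|P_lv_l\|\ge\Delta-3\tau^{12}$, so (13) holds. Hence (15), with $g=1$ and $G=[K]$, is a $\tau^4$-gate for $\{k\}$. Lemma 4 on the seventh large batch gives (2), since typically $M_k\gtrsim N_k$.

The full coefficient matrix of component $k$ typically has norm at most $2\sqrt{N_k}$. Therefore

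$$\sum_i\min_k\|\hat P_k^\perp x_i\|^2\lesssim\|E\|_F^2+\sum_kN_k\|\hat P_k-P_k\|_F^2\lesssim K\|E\|_F^2+N\varepsilon^2 ,$$

and (1) gives (3). A union bound over the typical events completes the proof. ∎

## D Auxiliary Results

**Lemma 5.** *Consider $M$ independent clean samples, a fixed projector $R$, and an integer $1\le s\le M$. With probability at least $1-e^{-s}$, every $J$ with $|J|\le s$ satisfies*

$$\|RY_J\|^2\lesssim\min(\operatorname{rank}R,d)+s\log(eM/s).$$

*Proof.* Condition on the labels and put $\rho=\min(\operatorname{rank}R,d)$. For a unit $c\in\mathbb R^J$, the vector $RY_Jc$ is a centered Gaussian whose covariance has norm at most $1$ and trace at most $\rho$. Its norm exceeds $\sqrt\rho+t$ with probability at most $e^{-t^2/2}$. Take a union bound over the at most $(eM/s)^s$ sets of size $s$ and over $1/2$-nets of size $5^s$. ∎

**Lemma 6.** *In the setting of C.1, fix a nonempty $G$ with $\pi_G\le\omega$ and a subspace $\mathcal V$ of dimension at most $2\bar d$. On a large batch, typically, the empirical mean of*

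$$\mathbf 1\{z\in G\}\,\mathbf 1\{|\langle v,y\rangle|>b\}\,\langle u,y\rangle^2$$

*is within $O(\sqrt{c_0}\zeta)$ of its expectation, for all unit $u\in\mathcal V$, all $v\in\mathcal V$ and all $b\in\mathbb R$.*

*Proof.* Condition on which samples belong to $G$. They are $M_G$ independent draws from the corresponding submixture, where $\alpha M/2\le M_G\le2\omega M$. Put $\chi=\bar d/M_G$, so that $\tau^3\le\chi\lesssim c_0^3$. Put $s_0=C_1\log(1/\chi)$ for a large absolute $C_1$.

By Lemma 5, any $\bar d$ of these samples satisfy $\|Y_J\|^2<s_0\bar d$. So, for every unit $u$, fewer than $\bar d$ samples have $\langle u,y_i\rangle^2>s_0$. Truncating $\langle u,y\rangle^2$ at $s_0$ therefore changes the conditional empirical mean by at most $s_0\chi$. It changes the conditional expectation by at most $2e^{-s_0/2}$. Both changes are $O(\sqrt\chi)$.

The truncated function equals

$$\int_0^{s_0}\mathbf 1\{|\langle v,y\rangle|>b,\ \langle u,y\rangle^2>s\}\,ds .$$

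For each $s$, these sets are Boolean combinations of four halfspaces of $\mathcal V$. They form a class of VC dimension $O(\bar d)$, and each has probability at most $e^{-s/2}$.

We use the localized VC inequality (Giné and Koltchinskii, 2006). For a class of VC dimension at most $v_*$ whose sets have probability at most $p$, the expected largest deviation of the empirical measure of $M_G$ samples is

$$O\bigg(\sqrt{\frac{pv_*\log(e/p)}{M_G}}+\frac{v_*\log(e/p)}{M_G}\bigg).$$

Integrating over $s$ bounds the expected largest deviation of the truncated functions by $O(\sqrt\chi+s_0^2\chi)=O(\sqrt\chi)$. By the bounded differences inequality, the same bound holds except with probability $\exp(-2\bar d/s_0^2)$.

Multiplying by $M_G/M$ and using (F1) gives a total error of $O(\sqrt{\omega\bar d/M}+\tau^{99})=O(\sqrt{c_0}\zeta)$. ∎
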